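# Reconfiguration of Unlabeled Horizontal Dominoes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unlabeled 1×1 robots in a grid polygon are easy to reconfigure, whereas for 2×2 robots the problem is hard. We study the case in between, where all robots are translates of one 2×1 domino. If the domain may have holes, we show that the problem is NP-complete for every fixed bound k ≥ 1 on the number of moves per robot, and PSPACE-complete without a bound. The same follows for every integer rectangle other than the unit square. In contrast, in a simple polygon and with unlimited moves, the problem for ℓ×1 robots can be decided in time polynomial in the area of the polygon.

## 1 Introduction

In unlabeled motion planning, identical robots have to reach a set of target positions without colliding, and it does not matter which robot takes which target. On the integer grid, the difficulty of this task depends on the shape of the robot.

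Hopcroft, Schwartz and Sharir [8] proved PSPACE-hardness for labeled rectangles of many sizes. Hearn and Demaine [7] needed only dominoes in a box, but used both horizontal and vertical ones. Solovey and Halperin [11] gave the first hardness proof for unlabeled translates of a single shape, namely squares among polygonal obstacles. Abrahamsen et al. [1] showed PSPACE-completeness for unlabeled 8×8 squares even in simple grid polygons.

Unlabeled 1×1 squares, however, behave like identical pebbles on a graph. If they can be reconfigured at all, then one move per robot suffices [4].

Van der Horst, Löffler, Ophelders and Peters [9] recently classified the problem for squares that may move at most k times each. In bounded domains, unlabeled 1×1 squares are their only tractable case, and 2×2 squares are NP-hard for every k. We ask how far the tractable case extends. The unlabeled assumption leaves little room: on graphs, two colors already make the single-move problem NP-complete [6] (see also [3]). That leaves the shape, and the rectangles between 1×1 and 2×2 are the ℓ×1 bars.

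Bars look like a promising case. Each bar lies in one row of the grid, and bars in different rows never overlap. So packing them is trivial, and the usual gadgets, in which a robot pokes halfway into the lane of a perpendicular one, cannot pass constraints between rows. To our knowledge, no hardness result was known for this case. We show that it is hard already for ℓ = 2, so the tractable case of [9] extends to no other rectangle unless P = NP. We also show that, unlike for large squares, the PSPACE-hardness depends on holes.

## 2 Preliminaries

A *domain* is a finite union of closed unit grid cells, given as a list of cells. It has *no holes* if it is a simple polygon. The robots are translates of an a×b rectangle, where a and b are positive integers. We call ℓ×1 robots *bars* and 2×1 robots *dominoes*.

A *configuration* is a set of interior-disjoint robots in the domain. In a *move*, one robot translates along an arbitrary curve, staying in the domain and overlapping no other robot. We are given configurations S and T with integer coordinates and ask for a *schedule*: a sequence of moves that turns the set S into the set T. The number of moves per robot is either unlimited or at most a constant k. A schedule with k = 1 is *monotonic*.

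**Contributions.** Section 3 describes the motion of bars as a token game. Sections 4 and 5 prove NP-completeness for dominoes with k = 1 and with k ≥ 2. Section 6 proves PSPACE-completeness for unlimited moves and extends all three results to other rectangles. Section 7 gives the algorithm for domains without holes. Table 1 compares the results with earlier work.

| domain, moves per robot | 1×1 | ℓ×1, ℓ ≥ 2 | larger squares |
|---|---|---|---|
| holes, 1 | P [4, 9] | **NP-complete** | NP-hard [9] |
| holes, fixed k ≥ 2 | P [4, 9] | **NP-complete** | NP-hard [9] |
| holes, unlimited | P [4] | **PSPACE-complete** | PSPACE-hard [1, 11] |
| no holes, unlimited | P [4] | **P** | PSPACE-complete for 8×8 [1] |

*Table 1. Unlabeled reconfiguration in bounded domains. The bold entries are Corollary 9 and Theorem 12.*

## 3 Rows and Tokens

We start with two routine facts.

**Lemma 1.** *If a schedule exists, then there is one with no more moves per robot in which every move consists of axis-parallel unit steps between integer positions.*

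*Proof.* Round all coordinates down. This preserves containment and disjointness, because the robots and the domain have integer dimensions. Consider one move, a position p on it, and a position q on it sufficiently close to p. The position (q_x, p_y) is also free: overlap of y-ranges is an open condition, so any robot or outside cell that blocks it also blocks q. The roundings of p, (q_x, p_y) and q are therefore free in the rounded configuration, and consecutive ones differ by at most a unit step. By compactness, the rounded endpoints of the move are joined by unit steps. ∎

From now on all schedules have this form. In particular, the problem is in NP for fixed k, and in NPSPACE = PSPACE for unlimited moves.

**Lemma 2.** *For fixed (a,b) ≠ (1,1), the problem for dominoes reduces to the problem for a×b robots with the same bound on moves.*

*Proof.* By symmetry, assume a ≥ 2. Let φ be the piecewise linear function with φ(2j) = aj and φ(2j+1) = aj+1 for all integers j. Then φ(x+2) = φ(x)+a. So the homeomorphism (x,y) ↦ (φ(x), by) maps the translates of a domino bijectively to those of the a×b rectangle. It also maps domains to domains and integer points to integer points. ∎

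Now consider ℓ×1 bars. A *row* is a maximal horizontal run of L ≥ ℓ cells, and its *capacity* is ⌊L/ℓ⌋. If a row contains j bars fewer than its capacity, we say that it holds j *tokens*. A *placement* gives the number of tokens in each row.

A bar at offset x from the left end of a row leaves room for ⌊x/ℓ⌋ + ⌊(L−x−ℓ)/ℓ⌋ other bars. The position is *good* if this number is the capacity minus one. Otherwise it is the capacity minus two, and the position is *bad*. The two extreme positions of a row are good. For dominoes, the bad positions are the odd offsets in rows of even length.

The *row graph* has the rows as vertices. Take rows u and v at consecutive heights that have a bar position, given by its x-coordinate, in common. If some common position is good in both, we join them by a *free edge*. Otherwise we add the *arc* u→v if some common position is good in v, and the arc v→u if some common position is good in u. At least one of these arcs exists, because the leftmost common position is extreme in one of the rows. The tail of an arc has a bad position, so its capacity is at least 2.

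Tokens move one at a time, without exceeding capacities, by the following rule.

> A token may cross a free edge. It may cross an arc u→v, **in either direction**, if u holds another token.

These steps are reversible, and the rule is reminiscent of Bennett's pebble game [2].

**Lemma 3.** *Every vertical unit step of a bar moves a token the opposite way, according to this rule. With unlimited moves, S can be reconfigured into T if and only if their placements are joined by token steps.*

*Proof.* A bar can step between two rows at a given position exactly when the other bars of both rows avoid that position. In a row where the position is good, they can always be slid out of the way. In a row where it is bad, this is possible exactly when the row holds a token besides the crossing one. A position that is bad in both rows allows nothing that the edge or arc between them does not already allow. Finally, configurations with the same placement differ by slides within rows. ∎

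We will often use the following consequence. *A set of rows with no free edge to the outside and no arc coming in from the outside never loses its last token.*

Our reductions are built from *slots*, which are the rectangles [2i, 2i+2] × [j, j+1]. To *lay out* a planar graph of maximum degree 4, we take an orthogonal grid drawing of polynomial size [12], scale it up, and replace each grid point (i,j) on it by the corresponding slot. Edges become *corridors*, and all edges of the row graph are free. By scaling further and adding detours, we give the corridors any straight runs and surrounding space that we need. We describe gadgets in a vertical run by the x-ranges of their rows, where the run itself has range [0,2].

## 4 Dominoes, Monotonic

As in the proof for 2×2 squares in [9], a single vacancy will trace a Hamiltonian path. HAMILTONIAN CYCLE is NP-complete for planar digraphs in which every vertex has (in-degree, out-degree) equal to (1,2) or (2,1) [10]. Call an arc *forced* if it is the only arc into its head or the only arc out of its tail. Every Hamiltonian cycle uses all forced arcs. We replace one forced arc uv by arcs sv and ut, for new vertices s and t, and ask for a Hamiltonian path from s to t in the resulting digraph G.

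We lay out G. In every corridor we choose a vertical *section* that contains four consecutive ordinary slots. The section of a forced arc also contains a *toggle*. This consists of three rows p, q, r, in the direction of the arc, with ranges [−1,3], [0,4] and [−1,3]. In the row graph we have p ⇄ q ⇄ r, and arcs from p and r to the adjacent slots.

```
        # f f # #        # . . # #
    r   d d e e #        . f f . #
    q   # b b c c        # d d e e
    p   . a a . #        b b c c #
        # . . # #        # a a # #
```
*Figure 1. A vacancy passes upward through a toggle. The dominoes move once each, in the order a, b, c, e, d, f. Walls are marked #.*

In S, the three rows of every toggle are as on the left of Figure 1, and all other slots except s are filled. In T, they are as on the right, and all other slots except t are filled.

**Theorem 4.** *Monotonic reconfiguration of unlabeled dominoes in a domain with holes is NP-complete.*

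*Proof.* Given a Hamiltonian path, we move the vacancy along it. The path contains every forced arc, so we reach T, and no domino moves twice.

Conversely, take a monotonic schedule. Every toggle always holds a token, which leaves one spare token. The spare can enter a toggle only on the side where the toggle's token lies. When it leaves, the remaining token lies on the side of the exit, and it cannot move alone. This token starts in p and ends in r. So the spare passes each toggle once more forward than backward, and the same holds for the section containing the toggle.

When the spare has passed four consecutive ordinary slots, the domino in the second one has moved, and another domino has moved since. That domino now blocks the section forever. Hence every section is passed at most once, and the spare follows an undirected trail from s to t. This trail is a path, because s and t have degree 1 and the other vertices have degree 3.

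The path uses every forced arc forward, so it visits every vertex. It enters a vertex with a single incoming arc by that arc, and thus leaves it by an outgoing arc. Vertices with a single outgoing arc are symmetric. So the path is a directed Hamiltonian path. ∎

## 5 Dominoes, Multiple Moves

Fix k ≥ 2. We reduce from HAMILTONIAN CYCLE in cubic planar graphs G, which is NP-complete [5]. Like the latch gadget of [9], our construction wastes moves. We force a growing train of vacancies to visit a sequence of towers in a fixed order. After this, each edge of G can be used only once more.

**The network.** Take a straight-line drawing of G with distinct vertex heights, and let s be the top vertex. Let Γ be a simple curve that runs horizontally back and forth between consecutive heights and then ends at s. It crosses every edge, and it has polynomially many crossings.

Replace each crossing by two vertices of degree 3 joined by a *shared edge*, which belongs both to Γ and to the crossed edge. Insert a *latch edge* into Γ between any two consecutive shared edges, and between the last shared edge and s. Shared edges and latch edges are called *gates*. They cut Γ into pieces Γ₀, …, Γ_g, where Γ_g ends at s. Let λ be the number of latch edges.

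Sweep back and forth over these pieces k−1 times, with the last sweep ending in Γ_g. This makes N₀ = (k−1)g+1 visits and crosses every gate k−1 times. Let N = N₀ + |V(G)| and M = N+2λ+1. We attach N pendant edges, called *stalks*, each of which carries a tower.

- For j ≤ N₀, stalk j starts at a new vertex on the piece of the j-th visit. Its tower has height h_j = M+j−1.
- Stalks N₀+1, …, N−1 start at the vertices of G other than s. Their towers have height M+N₀.
- Stalk N starts at a new vertex on Γ_g. Its tower has height M+N−1.

Stalks N₀ and N are the last two before s, in this order. The resulting graph H is planar and has maximum degree 4.

**The gadgets.** Let F = 2(M+N+λ) and D = (k+1)F. We lay out H so that every edge has a vertical run of more than 2D slots, and every stalk ends with such a run going up.

A *tower* of height h consists of 2h rows on top of its stalk. Their ranges repeat the sequence [0,4], [1,3], [−1,3], [0,2]. We call the long rows *landings* and the short rows *necks*. Each landing has a free edge to the row below it and an arc to the neck above it.

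Each latch edge contains a *latch*, more than D slots away from its ends. This is a horizontal run of 6D slots between two vertical runs, extended by one cell at each end. Both vertical runs meet it at bad positions.

In S, the top neck of each tower and the top M slots of stalk 1 are empty. Each latch contains 3D dominoes packed to the left and 3D packed to the right. Everything else is full. There are M+N+λ tokens, and all rows have even length, so the free area is F. In particular, one move displaces a domino by at most F in each coordinate.

In T, the latch dominoes lie on their slots. The top M+N−1 slots of stalk N are empty, and so is the position directly above them. Everything else is full.

```
    # . . # #      # 5 5 # #      # 5 5 # #
    5 5 4 4 #      . . . . #      4 4 3 3 #
    # # 3 3 #      # # 4 4 #      # # 2 2 #
    # 1 1 2 2      # . 3 3 .      # . . 1 1
    # . . # #      # 2 2 # #      # . . # #
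    # . . # #      # 1 1 # #      # . . # #
```
*Figure 2. Operating a tower of height 2.*

If the top h slots of its stalk are empty, a tower of height h can be *operated* with at most two moves per domino (Figure 2). Number its dominoes 1, …, 3h−1 from the bottom, starting in each landing with the one above the entrance.

1. Move dominoes 1, …, 3h−2 in turn to the following positions: the h empty slots from the bottom up, the middle of landing 1, neck 1, …, the middle of landing h−1, neck h−1. The middle of landing i receives domino h+2i−1 ≥ 3i, and neck i receives the next one. So every destination, and the route down to it, has already been vacated.
2. Move domino 3h−1 into the top neck.
3. For r = 3h−2, …, 1, move domino r to the original position of domino r+1.

The tower is now full except for the position directly above the stalk.

**Theorem 5.** *For every fixed k ≥ 2, reconfiguration of unlabeled dominoes in a domain with holes, with at most k moves each, is NP-complete.*

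*Proof.* Suppose that G has a Hamiltonian cycle. We first slide all latch dominoes onto their slots. We then operate towers 1, …, N₀, next the towers at the vertices of G in the order of the cycle, and finally tower N. Each operation adds one vacancy to the train, so the train is always long enough. Between two operations the train makes a *trip* along Γ or along the cycle. If it has m ≤ F vacancies, each domino on its path moves back by m slots in one move. This schedule ends in T.

Every vertex of H lies on at most k trips. An end of a shared edge lies on one trip per sweep and on at most one trip of the cycle. The vertices of G, the tips of the stalks, and the bases of stalks N₀ and N lie on at most two trips. Any other vertex lies on at most one trip per sweep, plus one if it is the base of a stalk.

Suppose that k+1 trips move the same domino. They all pass within D slots of its starting point. Edges have more than 2D slots, so these trips share a vertex of H, which is impossible. Similarly, a latch domino stays on its own edge, so it makes at most k−1 moves after its initial slide. Tower dominoes move at most twice. So no domino moves more than k times.

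Conversely, take any schedule with at most k moves per domino.

*The towers are used in order.* A tower of height h *fires* when it first holds h+1 tokens. We claim that it fires before the token in its top neck leaves. Let U_i consist of landing i and all rows above it. Initially U_i holds one token. When the top token leaves, U_h holds at least two. Suppose that U_{i+1} holds r ≥ 2 tokens at some time. Consider the first time at which U_{i+1} and neck i together hold r tokens. A token has then just crossed the arc from landing i, so U_i holds at least r+1. The claim follows by induction, and hence every tower fires.

When tower j fires, every latch holds a token, and so does every tower that has not fired. Counting tokens shows that at least h_j − M towers fired earlier. Hence towers 1, …, N₀ fire first and in this order, and tower N fires last. A *phase* is the time between two consecutive firings.

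*Each gate is used in few phases.* In each shared edge, we mark the middle domino of the long vertical run. No domino can enter a latch before one has left it. We say that the latch *opens* when the first domino leaves. If this happens on the left, the leftmost domino is at offset 1, so all 3D dominoes of the left half have already moved. We then mark the middle domino of that half. The right side is symmetric, and if the latch never opens we use either half. A marked domino stays within kF of its starting point, so it always separates its corridor.

A gate is *active* in a phase if its marked domino moves in that phase. For a latch, only moves after the opening count. No tower fires during the move of a marked domino. So a shared edge is active in at most k phases, and a latch edge in at most k−1.

*Each phase yields a path.* We claim that the two towers of a phase are joined in H by a path without inactive gates. Suppose not. Remove the marked dominoes of the inactive gates from the domain, and let K be the part that contains the first tower. No domino enters or leaves K during the phase. The area of K changes by at most 2λ, because an unopened latch has only two free cells. The free area in K is at least 2M at the start of the phase. At the end it is at most F−2M = 2N+2λ, because the second tower lies outside K. This contradicts M > N+2λ.

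*The paths yield a cycle.* Contract all edges of H that are not gates, and discard loops. We have one path per phase. At most k of them use any shared edge, and at most k−1 use any latch edge. Each gate e *owns* k−1 of the first N₀−1 paths, namely those of the phases in which a sweep crosses e. These paths join the ends of e.

Suppose that e owns a path π ≠ e. If some path not owned by e uses e, reroute one such path along π and remove any cycles. In either case, replace π by e. All bounds are preserved, and more paths now equal their owner. We repeat this until all owned paths do.

The remaining paths then avoid the latch edges and use each shared edge at most once in total. The shared edges form a subdivision of G, so these paths give a closed trail from s through all vertices of G. Since G is cubic, this is a Hamiltonian cycle. ∎

## 6 Dominoes, Unlimited Moves

With unlimited moves no corridor wears out, so we need a different source of hardness. We pass through an intermediate game.

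A *track system* is a plane multigraph whose edges are *links* and *wires*. The links form vertex-disjoint paths, called *tracks*, that cover all vertices. Every vertex is incident to a wire, and every track carries one pebble. A pebble may move along a link ss′ if s and s′ are joined by a path of wires whose inner vertices all carry pebbles. These moves are reversible.

We use Nondeterministic Constraint Logic (NCL). An instance is an oriented cubic multigraph, in which the three edge ends at each vertex are named A, B and C. At an AND vertex, either C or both A and B must point inward. At an OR vertex, at least one of the three must point inward. An OR vertex is *protected* if A and B can never point inward together. The question is whether a given edge can be reversed by a sequence of single reversals that respect all constraints. This is PSPACE-complete for planar graphs of AND and protected OR vertices [7, Theorem 11 of the arXiv version].

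**Lemma 6.** *It is PSPACE-hard to decide whether one placement of pebbles in a track system can reach another.*

*Proof.* Each NCL edge becomes a track with eight vertices, four for each end. The vertices of end A are A₀, …, A₃, counted from the tip of the track, and similarly for B and C. The pebble starts at the tip to which the edge points.

To *guard* a link by a vertex, we wire that vertex to both ends of the link. At every NCL vertex, C₀ guards A₁A₂ and B₁B₂, and A₀ guards C₁C₂. In addition, B₀ guards C₁C₂ at an OR vertex and C₂C₃ at an AND vertex. Every unguarded link gets a parallel wire. The gadget is planar: put A_i at (−1, i−2), B_i at (1, i−2), and C_i at (0, −i).

Each guarded link has an end, namely A₁, B₁, C₁ or C₃, whose wires lead only to the guards of that link and to its own track. So the link can be crossed exactly when one of its guards carries a pebble.

Say that an end has *depth* i if the pebble is on its vertex i, and depth 4 if the pebble is in the other half of the track. The following situations never occur:

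- at an AND vertex, A and C both have depth at least 2;
- at an AND vertex, B has depth at least 2 and C has depth at least 3;
- at an OR vertex, all three ends have depth at least 2.

None occurs initially, and an end can reach its listed threshold only while another end in the same item has depth 0. Hence orienting each edge toward the half with its pebble turns any sequence of pebble moves into a legal sequence of reversals.

Conversely, a legal reversal is simulated by moving the pebble from tip to tip. (Loops never need to be reversed.) The required guards are present at both ends of the edge. This is immediate at an AND vertex, and for C at an OR vertex. If A is reversed at an OR vertex, then B points outward by protection, so C points inward. The case of B is symmetric.

Finally, add a track with one link, guarded by the initially empty tip of the given edge. The target placement differs from the start only on this track. By reversibility, it is reachable exactly when the given edge can be reversed. ∎

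Next we simulate a track system by tokens on a planar digraph without capacities. A *bridge* between u and v consists of a new vertex w and the arcs u→w←v. We make the following changes to the track system.

- Replace each link ss′ by a directed cycle s → m(s,s′) → s′ → m(s′,s) → s with two new vertices.
- Subdivide each wire by a *hub*, and replace both halves by bridges.
- Put a hub x in every face. Join it to each wire hub x′ on that face by a *lock*. This consists of new vertices y and y′, arcs x→y and x′→y′, a bridge between y and x′, and a bridge between y′ and x.

The result is planar. We encode a set X of pebbled vertices by one token on each vertex of X, one on each hub, and two spare tokens on a fixed hub. The two spares together can pass a lock, but one alone cannot.

**Lemma 7.** *One pebble placement can reach another if and only if the same holds for their encodings.*

*Proof.* A spare can cross a bridge if both ends hold another token. The two spares pass a lock from x to x′ as follows. The first goes to y. The second goes through y and x′ to y′. The first returns to x and goes through y′ to x′, where the second joins it. The links form a forest, so any two faces are connected by crossing only wires. Hence the spares can reach every hub and every pebbled vertex.

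To simulate a move along ss′, bring both spares through s to m(s,s′). One continues to s′. The other returns to s, follows the path of wires to s′, and enters m(s′,s). The token on s can now join it there, and both move to s′.

For the converse, note that hubs have no incoming arcs and so are never empty. Call a token placement *settled at X* if X is the set of occupied track vertices, X has one vertex per track, and m(s,s′) is empty whenever s ∉ X. Encodings are settled. In a settled placement no vertex of X can be emptied, because its in-neighbors are empty. An empty vertex can only be entered from an in-neighbor that holds at least two tokens. So the only step that unsettles the placement moves a token to s′ from a vertex m(s,s′) that holds both spares, where s ∈ X.

Let Y consist of X, s′ and the hubs. After this step each vertex of Y holds one token, and the only other token, the *walker*, is on m(s,s′). As long as Y stays occupied, every step moves the walker across an arc whose tail is in Y. No arc joins two vertices of Y, and the only vertices with two in-neighbors in Y are the middles of bridges on wires. So the walker can get from one vertex of Y to another only along wires.

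To empty a vertex of Y, the walker must be on one of its in-neighbors. It is then on some m(r,r′) with r, r′ ∈ Y, so {r,r′} = {s,s′}. If r = s, the step empties s′, and the placement is settled at X again. If r = s′, the step empties s, and the placement is settled at X − s + s′. In this case the walker has traveled from s to s′ along wires through X, so the pebble move is legal. ∎

**Theorem 8.** *Reconfiguration of unlabeled dominoes in a domain with holes, with unlimited moves, is PSPACE-complete.*

*Proof.* It remains to realize the planar digraph of Lemma 7. Expand each vertex into a tree to obtain maximum degree 3, and lay out the result. In the corridor of each arc u→v, replace three consecutive rows of a vertical run by [0,4], [1,3] and [0,3], starting on the side of u. The row graph has an arc from the first of these rows to the second, and all other edges are free.

Each vertex of the digraph thus becomes a region connected by free edges. We make the capacity of every region at least the total number of tokens. Inside a region, the tokens are identical pebbles on a connected graph and can be rearranged arbitrarily. So every step in the digraph can be carried out in the row graph. Conversely, every step between regions is a legal step in the digraph. Lemmas 3, 6 and 7 complete the proof. ∎

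Lemma 2 now settles all rectangles.

**Corollary 9.** *Fix positive integers (a,b) ≠ (1,1). Reconfiguration of unlabeled a×b robots in a domain with holes is NP-complete for every fixed bound k ≥ 1 on the moves per robot, and PSPACE-complete for unlimited moves.*

## 7 Bars, No Holes

In a simple polygon, the common boundary of two adjacent rows is a chord that separates the polygon. So the row graph is a forest, where we count two opposite arcs as one edge. We treat each tree separately, and we begin by removing the capacities. We write d+v for the placement d with one more token on v.

**Lemma 10.** *Consider a tree in which all capacities are positive and all tails of arcs have capacity at least 2. If two placements respect the capacities and are joined by steps that ignore them, then they are also joined by steps that respect them.*

*Proof.* We use induction on the size of the tree. Starting from very large capacities, we lower them one unit at a time. So we may assume that the sequence respects all capacities, except that one vertex v of capacity K sometimes holds K+1 tokens.

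Consider a maximal period in which it does. The period is preceded by a placement d+x and followed by a placement d′+y, where x and y are neighbors of v and d(v) = d′(v) = K. The steps within the period turn d into d′. They act independently in the components of the tree minus v.

If x = y, the restrictions of d+x and d′+x to the component of x are joined when we ignore capacities, since an extra token then prevents no step. We apply induction to this component and keep the steps in the others.

If x ≠ y, we start from d+x and first perform the steps in the component of y. We then move a token from v to y, move a token from x to v, and perform the remaining steps. The two crossings now see K−1 other tokens on v instead of K. This matters only if v is a tail, and then K−1 ≥ 1. ∎

We therefore ignore capacities, contract all free edges, and root the tree. Let c be a placement of |c| tokens on the subtree of a vertex v. Write c ∼ c′ if c and c′ are joined by steps inside this subtree. Let top(c) be the largest number of tokens on v in any c′ ∼ c. For N ≥ |c|, let c[N] be c with N−|c| extra tokens on v. Extra tokens prevent no step, so

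c ∼ c′ implies c[N] ∼ c′[N], and top(c[N]) ≥ top(c) + N − |c|.  (1)

Let c and c′ be placements on the subtree of a vertex p with children v_i, and let c_i and c′_i be their restrictions to the subtree of v_i. We want to compute top(c) and test c ∼ c′ from the same information about all c_i[N] and c′_i[N]. There are two easy cases.

First, top(c) > 0 exactly when c(p) > 0, or some child has an arc v_i→p and top(c_i) ≥ 2. If top(c) = 0, no token ever crosses an edge at p. Then c ∼ c′ exactly when c′(p) = 0 and c_i ∼ c′_i for all i.

Second, call child i *sealed* if top(c_i) = 0 and there is no arc p→v_i. No token ever crosses its edge, so it is sealed in all equivalent placements. We test c_i ∼ c′_i and remove the child.

So assume that top(c) and top(c′) are positive and that no child is sealed in c or c′. The idea is to collect tokens on p and lend them to one child at a time, which may then return more than it borrowed. Let ε_i = 0 if p→v_i is an arc, and ε_i = 1 otherwise. We maintain numbers N_i, initially |c_i|, which determine three quantities:

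- R_i = N_i − top(c_i[N_i]) + ε_i is the number of tokens that child i retains.
- Q = |c| − Σ R_i is the number of tokens collected on p.
- L_i is the largest possible loan to child i. It equals Q if v_i→p is an arc and Q+ε_i ≥ 2, and Q−1 otherwise.

While some i has R_i+L_i > N_i, we raise N_i to R_i+L_i. Initially Q ≥ 1, and by (1) it never decreases. Every N_i stays at most |c|, so there are polynomially many updates.

**Lemma 11.** *At the end of this process, top(c) = Q. Moreover, c ∼ c′ if and only if |c| = |c′|, the processes for c and c′ end with the same numbers N_i, and c_i[N_i] ∼ c′_i[N_i] for all i.*

*Proof.* Call a placement e *drained* if it has Q tokens on p and, for every i, we have |e_i| = R_i, e(v_i) = ε_i and e_i[N_i] ∼ c_i[N_i].

At every stage, c is equivalent to a drained placement. Initially, we gather top(c_i) tokens on each v_i and move all but ε_i of them to p. If p is empty, we begin with a child that witnesses top(c) > 0. From a drained placement, the token rule allows us to move L_i tokens from p to v_i. For an update we do so, gather as many tokens as possible on v_i, and drain again. If the loan emptied p, then v_i→p is an arc and v_i holds at least two tokens, so draining can start.

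Now fix the final values. We claim that every d ∼ c satisfies

|d_i| ≤ N_i and d_i[N_i] ∼ c_i[N_i] for all i.  (2)

This holds for c. Suppose that it holds for some d ∼ c, and put σ_i = |d_i| − R_i. By (1), and because no child is sealed,

σ_i ≥ top(d_i) − ε_i ≥ 0, and d(p) + Σ σ_i = Q.  (3)

A step can violate (2) only by moving a token from p to v_i while |d_i| = N_i. Then σ_i ≥ L_i ≥ Q−1 and d(p) ≥ 1, so σ_i = L_i = Q−1 and d(p) = 1. The step must therefore use an arc v_i→p with v_i occupied. Now (3) gives Q−1 ≥ 1−ε_i, so L_i = Q, a contradiction. This proves (2). Hence (3) holds for all d ∼ c, and top(c) = Q.

Some d ∼ c has |d_i| = N_i, namely c itself or the placement after the last loan to child i. So N_i is the maximum of |d_i| over the equivalence class of c. Together with (2), this shows that the stated conditions are necessary.

We also have N_i = R_i+L_i. Otherwise this d has σ_i > L_i, so σ_i = Q and L_i = Q−1. By (3), p is empty and top(d_j) ≤ 1 for all j ≠ i. Since top(d) > 0, there is an arc v_i→p and top(d_i) ≥ 2. Then (3) gives Q+ε_i ≥ 2, so L_i = Q, a contradiction.

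Finally, if the stated conditions hold, then c and c′ have the same drained placements. Any two drained placements e and e′ are equivalent. Indeed, for each i in turn we lend L_i tokens to obtain e_i[N_i], transform this into e′_i[N_i], and reverse the loan. ∎

**Theorem 12.** *Reconfiguration of unlabeled ℓ×1 bars in a domain without holes, with unlimited moves, can be decided in time polynomial in the number of cells, even if ℓ is part of the input.*

*Proof.* Consider one tree of the row graph. If S and T place different numbers of tokens on it, there is no schedule. Otherwise let n be this number, which is at most the number of cells. Let S_v and T_v be the two placements on the subtree of v.

From the leaves up, and for all N ≤ n for which they are defined, we compute top(S_v[N]) and top(T_v[N]) and decide whether S_v[N] ∼ T_v[N]. Extra tokens on v do not change the restrictions to its children. So the two easy cases and Lemma 11 give each entry in polynomial time from the entries of the children. By Lemmas 3 and 10, a schedule exists exactly when the two placements are equivalent at the root of every tree. ∎

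## 8 Conclusion

In domains with holes, the unit square is the only integer rectangle for which unlabeled reconfiguration is tractable, unless P = NP. This holds for every fixed number of moves per robot and for unlimited moves. For ℓ×1 bars with ℓ ≥ 2 and unlimited moves, holes make the difference between polynomial time and PSPACE-completeness.

Our algorithm only decides whether a schedule exists, and we have not determined the complexity for bars with a constant number of moves in domains without holes. It would also be interesting to know whether Corollary 9 extends from rectangles to every polyomino with at least two cells.
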